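\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\F}{{\scriptscriptstyle\mathsf{F}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Sym}{S}
\DeclareMathOperator{\Or}{O}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Flag}{Flag}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Linear flag optimization is universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
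We study linear functions on a flag manifold embedded in a product of Grassmannians. Maximizing such a function over two mutually orthogonal subspaces is an eigenvalue problem. We show that with three subspaces the set of maximizers can be any nonempty real projective algebraic set. It follows that the problem is $\exists\R$-complete and that, for large blocks, the convex hull of the flag manifold has no semidefinite representation of any size. The extrinsic mean problem is already universal for samples of three flags, and its optimal value is NP-hard to approximate within a fixed factor.
\end{abstract}
\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}
Let $0=n_0<n_1<\dots<n_d<n_{d+1}=n$ be integers and put $m_k\coloneqq n_k-n_{k-1}$. A flag of subspaces of dimensions $n_1,\dots,n_d$ splits $\R^n$ into mutually orthogonal \emph{blocks} $\W_1,\dots,\W_{d+1}$ of dimensions $m_1,\dots,m_{d+1}$. Recording the orthogonal projections onto the blocks, we obtain
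\[
\Flag(n_1,\dots,n_d;n)=\bigl\{(P_1,\dots,P_{d+1})\in\Sym_n^{d+1}: P_kP_l=\delta_{kl}P_k,\ \tr P_k=m_k\bigr\},
\]
where $\Sym_n$ is the space of real symmetric $n\times n$ matrices. Up to the substitution $Q_k=2P_k-I$, this is the modified embedding of Lai, Lim and Ye \cite{LLY}. We consider the unconstrained linear problem
\begin{equation}\label{eq:lin}
\max\ f(\mathfrak f)\coloneqq\sum_{k=1}^{d+1}\tr(A_kP_k),\qquad \mathfrak f=(P_1,\dots,P_{d+1})\in\Flag(n_1,\dots,n_d;n),
\end{equation}
with $A_k\in\Sym_n$. It is also known as the maximization of a sum of heterogeneous quadratic forms \cite{BMTZ,GBB}. The \emph{extrinsic means} \cite{BP,MB} of a sample $\mathfrak f^1,\dots,\mathfrak f^N$ are the minimizers of
\begin{equation}\label{eq:mean}
F(\mathfrak f)\coloneqq\sum_{s=1}^N\sum_{k=1}^{d+1}\|P_k-P_k^s\|_\F^2=2Nn-2N\sum_{k=1}^{d+1}\tr(\bar A_kP_k),\qquad \bar A_k\coloneqq\frac1N\sum_{s=1}^NP_k^s,
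\end{equation}
so finding them is an instance of \eqref{eq:lin}.

For $d=1$, one eigendecomposition solves \eqref{eq:lin}. The maximizers form a Grassmannian, and the convex hull of the manifold is a spectrahedron. For $d\ge2$, the coordinate method of \cite{LLY} applies this solution to two blocks at a time. Its authors prove that a randomized version approaches stationary points, observe that the method is very fast, and conclude that extrinsic means can be computed efficiently. This leaves the question of whether \eqref{eq:lin} retains any of the global structure of an eigenvalue problem.

Our main result is that three blocks already encode every system of quadratic equations. For $B=(B_1,\dots,B_r)\in\Sym_p^r$, let
\[
\Z_m(B)\coloneqq\{P\in\Gr(m,p):PB_1P=\dots=PB_rP=0\}
\]
be the set of $m$-dimensional subspaces, represented by their projections, on which all $r$ forms vanish.

\begin{theorem}[universality]\label{thm:univ}
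Let $B\in\Sym_p^r$, $1\le m\le p$ and $n=(2r+1)p$. There are a linear function $f$ on $\Flag(m,m+rp;n)$, a number $c$, and an injective affine map $\Psi:\Sym_p\to\Sym_n^3$ such that
\[
f\le c,\qquad \{\mathfrak f:f(\mathfrak f)=c\}=\Psi(\Z_m(B)).
\]
\end{theorem}

The construction is explicit, and it has a rational version computable in polynomial time. To state its consequences for flags of any type, we set
\[
\boxed{\nu\coloneqq n-\max(m_1,\dots,m_{d+1}).}
\]
Recall that $\exists\R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the real solvability of polynomial systems with integer coefficients.

\begin{theorem}[complexity]\label{thm:complexity}
Consider \eqref{eq:lin} with rational coefficients.
\begin{enumerate}[\upshape(i)]
\item If $d=1$, or if $\nu$ is bounded, then $\max f$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the input size.
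\item Fix $\varepsilon>0$. For each large $n$, fix a type with $d\ge2$ and $\nu\ge n^\varepsilon$, computable in time polynomial in $n$. On these types the same task is NP-hard, and deciding whether $\max f\ge c$ for a given rational $c$ is $\exists\R$-complete.
\end{enumerate}
\end{theorem}

Part (ii) applies to complete flags. It also applies to $\Flag(1,\lfloor n/2\rfloor;n)$, which differs from a Grassmannian by the choice of a single line.

A \emph{spectrahedral shadow} is a linear image of the solution set of a linear matrix inequality. The next result needs no complexity assumption.

\begin{theorem}[convex hull]\label{thm:hull}
Every nonempty compact convex semialgebraic set is a linear image of an exposed face of $\conv\Flag(1,n_2;n)$ for some $n_2$ and $n$. If $d\ge2$ and $\nu\ge1254$, then $\conv\Flag(n_1,\dots,n_d;n)$ is not a spectrahedral shadow.
\end{theorem}

\begin{theorem}[extrinsic means]\label{thm:mean}
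Consider samples of three flags in $\Flag(m,2m;3m)$, with $m$ arbitrary.
\begin{enumerate}[\upshape(i)]
\item Every nonempty real projective algebraic set is homeomorphic to the set of extrinsic means of such a sample.
\item For rational data, deciding whether $\min F\le c$ is $\exists\R$-complete.
\item There is an absolute constant $\varepsilon>0$ such that approximating $\min F$ within a factor $1+\varepsilon$ is NP-hard. The same holds for \eqref{eq:lin} on these manifolds with positive semidefinite $A_k$.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm P=\mathrm{NP}$, the efficiency seen in the experiments of \cite{LLY} has no worst-case counterpart, for their algorithm or any other. Section~\ref{sec:pvm} gives the corresponding results for projective quantum measurements with three outcomes.

The hardness results in \cite{LLY24,LLY25} concern objectives that are quadratic in the matrix model, or problems with additional constraints. The result in \cite{RO} uses a term of degree one in an orthogonal matrix, which is not a function of its flag. For \eqref{eq:lin} itself, Gilman, Burer and Balzano \cite{GBB} show that a natural semidefinite relaxation can fail to be tight; Theorem~\ref{thm:hull} shows that no strengthening is exact in general. In contrast, $\conv\Flag(1,2;3)$ is a spectrahedral shadow by \cite{ZCX}. According to \cite{NRV,CP}, problem \eqref{eq:lin} with $A_k\succeq0$ can be approximated within some constant factor, so Theorem~\ref{thm:mean}(iii) has the right form for that problem. Theorem~\ref{thm:univ} is in the spirit of the universality theorems of Mn\"ev \cite{Mnev} and Reineke \cite{Reineke}, but does not use them.

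The proof starts from the subproblem of the coordinate method. When $\W_1$ is frozen, the best choice of the other two blocks contributes the nuclear norm of a matrix compressed to $\W_1^\perp$. For a suitable matrix with symmetric spectrum, this norm is, up to a controlled error, a strictly concave function of $r$ quadratic forms restricted to $\W_1$. Subtracting a tangent plane then imposes $r$ equations at once.

We do not settle the case of samples of two flags, or the best $\varepsilon$ in Theorem~\ref{thm:mean}. Our hardness results also do not cover the separation problem of \cite{LLY}, in which each $A_k$ is itself a projection of rank $m_k$.

\section{Preliminaries}
We write $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A semicolon stacks matrices vertically.

\subsection{two facts about determinants}
The first lemma combines Jacobi's identity for complementary minors with Coulson's integral formula \cite{Coulson}.

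\begin{lemma}[compression]\label{lem:compress}
Let $\Lambda\in\Sym_n$, $[X,X_\perp]\in\Or(n)$ and $\widehat\Lambda\coloneqq X_\perp^\tp\Lambda X_\perp$. For $t>0$ put $G(t)\coloneqq X^\tp(I+\ii\Lambda/t)^{-1}X$. Then
\begin{gather}
\det(I+\ii\widehat\Lambda/t)=\det(I+\ii\Lambda/t)\det G(t),\label{eq:jacobi}\\
\|\widehat\Lambda\|_*=\|\Lambda\|_*+\frac2\pi\int_0^\infty\log|\det G(t)|\,dt.\label{eq:coulson}
\end{gather}
\end{lemma}
\begin{proof}
Equation \eqref{eq:jacobi} is Jacobi's identity for $I+\ii\Lambda/t$ in the basis $[X,X_\perp]$. For \eqref{eq:coulson}, apply $\int_0^\infty\log|1+\ii x/t|\,dt=\pi|x|/2$ to each eigenvalue of $\Lambda$ and of $\widehat\Lambda$.
\end{proof}

\begin{lemma}\label{lem:logdet}
Let $H,K\in\Sym_m$ with $0\preceq H\preceq LI$ and $L\ge2$. Then
\[
\log|\det(H+\ii K)|\le\tr(H-I)-\frac1{2L}\|H-I\|_\F^2+9\|K\|_\F^2.
\]
\end{lemma}
\begin{proof}
We first show that for $0\le x\le L$ and $y\in\R$,
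\begin{equation}\label{eq:scalar}
\log|x+\ii y|\le x-1-\frac{(x-1)^2}{2L}+8y^2.
\end{equation}
If $x\ge1/4$, the left side is at most $\log x+8y^2$, and $x-1-\log x=\int_1^x(u-1)u^{-1}du\ge(x-1)^2/(2L)$. If $x<1/4$, the left side is at most $-\log4+8y^2$, while the right side is at least $-5/4+8y^2$.

Let $x_l+\ii y_l$ be the eigenvalues of $H+\ii K$. In a unitary basis that makes this matrix triangular, $x_l$ and $y_l$ are the diagonal entries of $H$ and $K$. Hence $0\le x_l\le L$, $\sum x_l=\tr H$ and $\sum y_l^2\le\|K\|_\F^2$. Taking the real part of $\tr\bigl((H-I+\ii K)^2\bigr)$ gives
\[
\sum_l(x_l-1)^2\ge\sum_l\bigl((x_l-1)^2-y_l^2\bigr)=\|H-I\|_\F^2-\|K\|_\F^2.
\]
It remains to sum \eqref{eq:scalar} over the eigenvalues.
\end{proof}

\subsection{rational factorizations}\label{sub:factor}
A rational positive definite matrix $M$ can be written in polynomial time as $U^\tp U$ with $U$ rational and possibly rectangular. By the $LDL^\tp$ factorization, it suffices to write a positive rational $a/b=ab/b^2$ as a short sum of squares. For this we expand $ab$ in binary, since each power of two is a square or twice a square. Over $\R$ we may simply take $U=M^{1/2}$.

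\subsection{systems of quadrics}\label{sub:quadrics}
Let $g_1,\dots,g_{r-1}$ be polynomials of degree at most two on $\R^l$. Their \emph{homogenization} is the system $B$ of quadratic forms
\begin{equation}\label{eq:homog}
x_0^2g_1(x/x_0),\ \dots,\ x_0^2g_{r-1}(x/x_0),\quad x_0^2-\|x\|^2-u^2
\end{equation}
in $(x_0,x,u)\in\R^{l+2}$. A common zero of unit length has $x_0^2=1/2$. Hence the linear map $P\mapsto2(P_{01},\dots,P_{0l})$ sends $\Z_1(B)$ onto the set of common zeros of the $g_j$ in the unit ball. According to \cite[Lemma~3.9]{Schaefer}, deciding whether that set is nonempty is $\exists\R$-complete.

We measure how far a matrix $Y\in\R^{p\times m}$ with $\|Y\|\le1$ is from solving a system $B\in\Sym_p^r$ by
\[
v(Y)\coloneqq m-\|Y\|_\F^2+\sum_{j=1}^r\|Y^\tp B_jY\|_\F^2.
\]
This is nonnegative. It vanishes exactly when $Y^\tp Y=I$ and $YY^\tp\in\Z_m(B)$.

\section{Universality of linear functions on two-step flag manifolds}\label{sec:univ}
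Throughout this section $B\in\Sym_p^r$ is fixed and scaled so that $\|B_j\|\le1$.

\subsection{weights}
Let $\lambda_j\coloneqq2j$ for $0\le j\le r$ and $\gamma_j\coloneqq2j-1$ for $1\le j\le r$. For $t>0$ we define
\[
\varphi_j(t)\coloneqq\frac{t^2}{t^2+\lambda_j^2},\qquad \rho(t)\coloneqq\prod_{j=1}^r\frac{t^2+\gamma_j^2}{t^2+\lambda_j^2}.
\]
Expanding $\rho(t)/t^2$ in partial fractions in $t^2$ gives
\[
\rho=\sum_{j=0}^rw_j\varphi_j,\qquad w_j\coloneqq\frac{\prod_{l=1}^r(\gamma_l^2-\lambda_j^2)}{\prod_{0\le l\le r,\,l\ne j}(\lambda_l^2-\lambda_j^2)}.
\]
The numerator and denominator each have $j$ negative factors, so $w_j>0$. Letting $t\to\infty$ shows that $\sum w_j=1$. Since $\rho$ is increasing and $(2j-1)^2/(2j)^2\ge(j-1)/j$, we have
\begin{equation}\label{eq:rho}
\frac1{4r}\le\rho(t)\le1.
\end{equation}
The function $\varphi_j/\rho-1$ is a linear combination of the functions $(t^2+\gamma_l^2)^{-1}$ with rational coefficients, and $\frac2\pi\int_0^\infty(t^2+\gamma_l^2)^{-1}dt=1/\gamma_l$. Therefore
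\[
a_j\coloneqq\frac2\pi\int_0^\infty\Bigl(\frac{\varphi_j(t)}{\rho(t)}-1\Bigr)dt
\]
is rational and computable in time polynomial in $r$. We also record
\begin{equation}\label{eq:ints}
\sum_{j=0}^rw_ja_j=0,\qquad\frac2\pi\int_0^\infty\log\rho(t)\,dt=2\sum_{j=1}^r(\gamma_j-\lambda_j)=-2r.
\end{equation}

\subsection{a linear function attached to a system of quadrics}
Put $\theta\coloneqq\min_jw_j/(2r)$ and
\[
M_0\coloneqq w_0I-\theta\sum_{j=1}^rB_j,\qquad M_j\coloneqq w_jI+\theta B_j,\quad j=1,\dots,r.
\]
These matrices are positive definite and sum to $I_p$. Choose $U_j\in\R^{\ell_j\times p}$ with $U_j^\tp U_j=M_j$, and let $\ell\coloneqq\ell_1+\dots+\ell_r$. The ambient space is
\[
\R^n=\mathbb H_0\oplus\mathbb H_1\oplus\dots\oplus\mathbb H_r\oplus\mathbb H_1'\oplus\dots\oplus\mathbb H_r',\qquad n=\ell_0+2\ell,
\]
where $\mathbb H_j$ and $\mathbb H_j'$ are copies of $\R^{\ell_j}$. We use the following matrices.
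\begin{itemize}
\item $U\coloneqq[U_0;\dots;U_r;0]\in\R^{n\times p}$, which has orthonormal columns, and $\Pi\coloneqq I-UU^\tp$.
\item $E_0$ is the projection onto $\mathbb H_0$, and $E_j$ is the projection onto $\mathbb H_j\oplus\mathbb H_j'$ for $j\ge1$.
\item $\Lambda$ vanishes on $\mathbb H_0$ and equals $\lambda_j\bigl[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\bigr]$ on $\mathbb H_j\oplus\mathbb H_j'$.
\end{itemize}
An odd function of $\Lambda$ vanishes on $\mathbb H_0$ and maps $\mathbb H_j$ into $\mathbb H_j'$. Thus
\begin{equation}\label{eq:odd}
\Lambda^2=\sum_{j=0}^r\lambda_j^2E_j,\qquad U^\tp E_jU=M_j,\qquad U^\tp g(\Lambda)U=0\quad\text{for every odd function }g.
\end{equation}
The linear function and the threshold are given by
\begin{equation}\label{eq:coeff}
\boxed{A_1\coloneqq\sum_{j=0}^r(2r-a_j)E_j-800r^3\,\Pi,\qquad A_2\coloneqq\Lambda,\qquad A_3\coloneqq-\Lambda,\qquad c\coloneqq\|\Lambda\|_*.}
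\end{equation}
If $B$ is rational and the $U_j$ are chosen as in Subsection~\ref{sub:factor}, these data are rational and computable in polynomial time.

\subsection{the basic inequality}
\begin{proposition}\label{prop:basic}
There is a rational $C_r>0$, depending only on $r$ and computable in time polynomial in $r$, with the following property. Let $P_1,P_2,P_3$ be orthogonal projections of arbitrary ranks with sum $I_n$. Write $P_1=XX^\tp$ with $X^\tp X=I_m$. Then
\[
f(P_1,P_2,P_3)\le c-v(U^\tp X)/C_r.
\]
\end{proposition}
\begin{proof}
We use the notation of Lemma~\ref{lem:compress} and set
\[
Y\coloneqq U^\tp X,\qquad\delta\coloneqq\|\Pi X\|_\F^2=m-\|Y\|_\F^2,\qquad N_j\coloneqq X^\tp E_jX.
\]
The matrix $P_2-P_3$ is a contraction supported on the range of $X_\perp$, so
\begin{equation}\label{eq:sub}
\tr\bigl(\Lambda(P_2-P_3)\bigr)\le\|\widehat\Lambda\|_*.
\end{equation}
We have $G(t)=R(t)-\ii T(t)$, where
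\[
R(t)=\sum_{j=0}^r\varphi_j(t)N_j,\qquad T(t)=X^\tp O_tX,\qquad O_t\coloneqq t\Lambda(t^2I+\Lambda^2)^{-1}.
\]
By \eqref{eq:odd}, $T(t)=X^\tp\Pi O_tX+X^\tp UU^\tp O_t\Pi X$. Since $\|O_t\|\le\min(1/2,2r/t)$, it follows that $\|T(t)\|_\F^2\le\min(1,16r^2/t^2)\,\delta$. Together with \eqref{eq:rho}, this gives
\begin{equation}\label{eq:T}
\int_0^\infty\frac{\|T(t)\|_\F^2}{\rho(t)^2}\,dt\le128r^3\delta.
\end{equation}

As $0\preceq R\preceq I$, Lemma~\ref{lem:logdet} applies to $G/\rho$ with $L=4r$. Using $\sum N_j=I_m$, we get
\[
\log|\det G|\le m\log\rho+\sum_{j=0}^r\Bigl(\frac{\varphi_j}\rho-1\Bigr)\tr N_j-\frac1{8r}\Bigl\|\frac R\rho-I\Bigr\|_\F^2+\frac{9\|T\|_\F^2}{\rho^2}.
\]
We insert this into \eqref{eq:coulson}. By \eqref{eq:ints}, \eqref{eq:T} and $\rho\le1$,
\[
\|\widehat\Lambda\|_*\le c+\sum_{j=0}^r(a_j-2r)\tr N_j+734r^3\delta-D,\qquad D\coloneqq\frac1{4\pi r}\int_0^\infty\|R-\rho I\|_\F^2\,dt.
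\]
Now \eqref{eq:sub} and the definition of $A_1$ yield
\begin{equation}\label{eq:gap}
c-f\ge\delta+D.
\end{equation}

It remains to compare $\delta+D$ with $v(Y)$. The matrices $\Delta_j\coloneqq N_j-w_jI$ sum to zero, so
\[
R-\rho I=-\sum_{j=1}^r\frac{\lambda_j^2}{t^2+\lambda_j^2}\Delta_j.
\]
The $r$ coefficient functions are linearly independent in $L^2(0,\infty)$. Their Gram matrix is $\pi K$, where $K\coloneqq\bigl(jl/(j+l)\bigr)_{j,l=1}^r$. Hence $K\succ0$ and
\[
D=\frac1{4r}\sum_{j,l=1}^rK_{jl}\tr(\Delta_j\Delta_l)\ge\kappa\sum_{j=1}^r\|\Delta_j\|_\F^2,\qquad\kappa\coloneqq\frac1{4r\tr(K^{-1})}.
\]
For $j\ge1$ we have $\Delta_j=X^\tp(E_j-w_jI)X$ and $\theta Y^\tp B_jY=(UY)^\tp(E_j-w_jI)(UY)$. Since $\|X-UY\|_\F=\sqrt\delta$, these two matrices differ by at most $2\sqrt\delta$ in Frobenius norm. Therefore
\[
v(Y)\le\delta+\theta^{-2}(2D/\kappa+8r\delta).
\]
By \eqref{eq:gap} we may take $C_r\coloneqq\theta^{-2}(1+8r+2/\kappa)$.
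\end{proof}

\subsection{maximizers}
\begin{proposition}\label{prop:max}
Let $1\le m\le p$. There is an affine map $\Psi:\Sym_p\to\Sym_n^3$, whose first component is $P\mapsto UPU^\tp$, such that
\[
\{\mathfrak f\in\Flag(m,m+\ell;n):f(\mathfrak f)=c\}=\Psi(\Z_m(B)).
\]
\end{proposition}
\begin{proof}
If $f(\mathfrak f)=c$, then $v(U^\tp X)=0$ by Proposition~\ref{prop:basic}. Thus $P_1=UPU^\tp$ for some $P\in\Z_m(B)$.

Conversely, let $P=YY^\tp\in\Z_m(B)$ with $Y^\tp Y=I$, and put $X=UY$ and $P_1=XX^\tp$. By \eqref{eq:odd} we have $N_j=w_jI$ and $T=0$, so $G=\rho I$. Equation \eqref{eq:jacobi} becomes
\[
\det(I+\ii\widehat\Lambda/t)=\prod_{j=1}^r(1+\lambda_j^2/t^2)^{\ell_j-m}(1+\gamma_j^2/t^2)^m.
\]
Hence $\widehat\Lambda$ has exactly $\ell$ positive eigenvalues, all in $\{1,\dots,2r\}$, and $\|\widehat\Lambda\|_*=c-2rm$. By \eqref{eq:ints}, $\tr(A_1P_1)=2rm$. So $f=c$ exactly when equality holds in \eqref{eq:sub}. As $P_2$ has rank $\ell$, this happens for exactly one choice of $P_2$, namely the projection onto the positive eigenspace of the compression.

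To see that this $P_2$ depends affinely on $P$, note that \eqref{eq:odd} gives
\[
X^\tp(zI-\Lambda)^{-1}X=g(z)I,\qquad g(z)\coloneqq\frac1z\prod_{j=1}^r\frac{z^2-\gamma_j^2}{z^2-\lambda_j^2}.
\]
By block inversion,
\[
X_\perp(zI-\widehat\Lambda)^{-1}X_\perp^\tp=(zI-\Lambda)^{-1}-\frac1{g(z)}(zI-\Lambda)^{-1}UPU^\tp(zI-\Lambda)^{-1}.
\]
The right side is affine in $P$. Its integral over the fixed circle $|z-r-\frac12|=r$ is $2\pi\ii P_2$. Finally, $P_3=I-P_1-P_2$.
\end{proof}

Taking $U_j=M_j^{1/2}$ in Propositions~\ref{prop:basic} and \ref{prop:max} proves Theorem~\ref{thm:univ}.

The case $r=1$ shows the mechanism in closed form. Here $\rho=(t^2+1)/(t^2+4)$, $(w_0,w_1)=(1/4,3/4)$ and $(a_0,a_1)=(3,-1)$, so $A_1=-E_0+3E_1-800\Pi$. Suppose that $X=UY$. Then $N_0=I/4-Y^\tp B_1Y/8$ and
\[
G(t)=\frac{t^2I+4N_0}{t^2+4},\qquad\|\widehat\Lambda\|_*=c-4m+4\tr N_0^{1/2},\qquad\tr(A_1P_1)=3m-4\tr N_0.
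\]
The best value of $f$ for this $\W_1$ is therefore
\[
c-\|2N_0^{1/2}-I\|_\F^2,
\]
which equals $c$ precisely when $Y^\tp B_1Y=0$.

\section{Complexity and convex hulls for flag manifolds of arbitrary type}
\subsection{enlarging and splitting blocks}
New dimensions can be added without changing a problem, provided that each has a strong enough preference for one block.

\begin{lemma}[padding]\label{lem:pad}
Let $f$ be a linear function on flags in $\R^n$ with block dimensions $(m_1,m_2,m_3)$, and let $\|A_k\|\le\alpha$. Let $\R^{n'}=\mathbb G_1\oplus\mathbb G_2\oplus\mathbb G_3$ be an orthogonal decomposition with projections $\Gamma_k$. Suppose that $A_1',A_2',A_3',S\in\Sym_{n'}$ and $\mu>7\alpha$ satisfy
\[
(A_k'-S)\Gamma_k=0,\qquad A_k'-S\preceq-\mu(I-\Gamma_k),\qquad k=1,2,3.
\]
Let $\widetilde f$ have coefficients $A_k\oplus A_k'$, on flags with block dimensions $m_k+\dim\mathbb G_k$. Then $\max\widetilde f=\max f+\tr S$. The maximizers of $\widetilde f$ are exactly the flags $(P_k\oplus\Gamma_k)_k$ for which $(P_k)_k$ maximizes $f$.
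\end{lemma}
\begin{proof}
The listed flags attain the stated value. For an arbitrary flag $(\widetilde P_k)_k$, put
\[
\delta\coloneqq\sum_k\tr\bigl((0\oplus(I-\Gamma_k))\widetilde P_k\bigr),\quad\text{so that}\quad\widetilde f\le\sum_k\tr\bigl((A_k\oplus0)\widetilde P_k\bigr)+\tr S-\mu\delta.
\]
By counting dimensions, the $k$th block has an orthonormal basis $[V_k,V_k']$ in which $V_k$ has $m_k$ columns, all orthogonal to $\mathbb G_k$. Let $T_k$ and $T_k'$ consist of the first $n$ rows of $V_k$ and $V_k'$. The square matrix $T\coloneqq[T_1,T_2,T_3]$ is a contraction, and
\[
\sum_k\|T_k'\|_\F^2=n-\|T\|_\F^2\le\delta.
\]
Let $O=[O_1,O_2,O_3]$ be an orthogonal polar factor of $T$. Since $1-\sigma\le1-\sigma^2$ on $[0,1]$, we have $\|T_k-O_k\|_*\le\|T-O\|_*\le\delta$. Hence
\[
\sum_k\tr(T_k^\tp A_kT_k)\le\sum_k\tr(O_k^\tp A_kO_k)+6\alpha\delta\le\max f+6\alpha\delta.
\]
The columns of the $T_k'$ contribute at most $\alpha\delta$ more. Thus $\widetilde f\le\max f+\tr S-(\mu-7\alpha)\delta$, and a maximizer has $\delta=0$. In that case $V_k$ lies in $\R^n$ and $V_k'$ spans $\mathbb G_k$.
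\end{proof}

\begin{corollary}\label{cor:types}
Let $\mathcal M=\Flag(n_1,\dots,n_d;n)$ with $d\ge2$. Let $\mathcal M'$ be a flag manifold with block dimensions $(1,m_2',m_3')$, where $m_2',m_3'\le\nu/6$. Every rational linear function on $\mathcal M'$ can be converted in polynomial time into one on $\mathcal M$ with the same maximum. Moreover, $\conv\mathcal M'$ is a linear image of an exposed face of $\conv\mathcal M$.
\end{corollary}
\begin{proof}
We sort the blocks of $\mathcal M$ into three nonempty groups, the last two of dimension at least $\nu/6$. Fix a largest block. The first group is a smallest one among the other blocks, so it has dimension at most $\nu/2$. The blocks other than these two have total dimension at least $\nu/2$. If the largest block has dimension at least $\nu/6$, it forms the second group. Otherwise we collect blocks in the second group until its dimension lies in $[\nu/6,\nu/3)$. What remains is the third group.

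Adding the projections within each group is a linear map from $\mathcal M$ onto a flag manifold with three blocks. We compose it with the function $\widetilde f$ of Lemma~\ref{lem:pad}, taking a rational bound $\alpha>0$, $S=0$ and $A_k'=-8\alpha(I-\Gamma_k)$. This proves the first claim, and the case $f=0$ proves the second.
\end{proof}

\subsection{complexity}
\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Part (i) follows from known results. For $d=1$, the maximum is $\tr A_2$ plus the sum of the $m_1$ largest eigenvalues of $A_1-A_2$. For bounded $\nu$, we eliminate a largest block and collect bases of the others in $X\in\R^{n\times\nu}$. Then $\max f\ge c$ holds exactly when $X^\tp X=I$ and $f(X)-c-y^2=0$ have a common real solution. Solvability of a bounded number of quadratic equations is decidable in polynomial time \cite{GP}, and bisection on $c$ gives the result.

For (ii), membership in $\exists\R$ is clear. Let $B$ be a rational system of the form \eqref{eq:homog}. By Propositions~\ref{prop:basic} and \ref{prop:max} with $m=1$, the function \eqref{eq:coeff} satisfies $\max f\ge c$ exactly when $\Z_1(B)\ne\varnothing$. Since $\nu\ge n^\varepsilon$, Corollary~\ref{cor:types} moves this instance to a prescribed type of polynomial size. This proves $\exists\R$-hardness.

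For the numerical task we reduce from \textsc{Partition}: given a nonzero $z\in\mathbb Z^p$, decide whether $z^\tp\sigma=0$ for some $\sigma\in\{\pm1\}^p$. Use the forms $y_j^2-y_1^2$ for $2\le j\le p$, together with $(z^\tp y)^2/\|z\|^2$. A positive instance gives $\max f=c$.

In a negative instance we claim that $v(y)\ge\eta^2$ whenever $\|y\|\le1$, where $\eta\coloneqq(6p^2\|z\|^2)^{-1}$. Otherwise $|y_j^2-1/p|\le3\eta$ for all $j$, so $\|y-\sigma/\sqrt p\|\le3p\eta$ for some sign vector $\sigma$. As $|z^\tp\sigma|\ge1$, we get $|z^\tp y|\ge1/(2\sqrt p)$. Then the last form exceeds $\eta$, a contradiction. Proposition~\ref{prop:basic} now gives $\max f\le c-\eta^2/C_r$, and polynomially many bits detect this gap. We conclude again by Corollary~\ref{cor:types}.
\end{proof}

\subsection{convex hulls}
Affine sections and linear images of spectrahedral shadows are spectrahedral shadows. So is the cone of linear functions that are nonnegative on a spectrahedral shadow \cite[Chapter~3]{NP}. According to Scheiderer \cite{Scheiderer}, the cone of nonnegative quartic forms in four variables is not a spectrahedral shadow.

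\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Let $\mathcal K$ be nonempty, compact, convex and semialgebraic. By the finiteness theorem \cite[Section~2.7]{BCR}, it is a finite union of sets defined by non-strict polynomial inequalities. Replacing each $g\ge0$ by $g=u^2$ with a new variable $u$, and taking the union, presents $\mathcal K$ as a projection of a compact algebraic set. After adding coordinates for monomials and rescaling, we may assume that this set lies in the unit ball and is defined by equations of degree at most two.

By Subsection~\ref{sub:quadrics}, $\mathcal K$ is a linear image of $\Z_1(B)$ for a system $B$ of the form \eqref{eq:homog}. Being convex, it is also a linear image of $\conv\Z_1(B)$. By Theorem~\ref{thm:univ}, the map $\mathfrak f\mapsto U^\tp P_1U$ sends the face exposed by $f$ onto $\conv\Z_1(B)$. This proves the first claim.

For the second claim, identify $\Sym_4$ isometrically with $\R^{10}$. Let $B$ be a basis of the $20$-dimensional space of quadratic forms spanned by the $2\times2$ minors. Then $\Z_1(B)$ consists of the lines spanned by the matrices $xx^\tp$. The linear functions on it give exactly the quartic forms in $x$, restricted to the unit sphere. By Scheiderer's theorem, $\conv\Z_1(B)$ is not a spectrahedral shadow. Theorem~\ref{thm:univ} realizes it as an exposed face for the block dimensions $(1,200,209)$. Corollary~\ref{cor:types} applies as soon as $\nu\ge6\cdot209=1254$.
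\end{proof}

\section{Extrinsic means of three flags}
\subsection{every linear function comes from three samples}
The next construction uses three copies of a Naimark dilation. They are placed so that their off-diagonal parts cancel in the average.

\begin{proposition}\label{prop:three}
Let $f$ be a linear function on flags in $\R^n$ with block dimensions $(m_1,m_2,m_3)$, and let $\|A_k\|\le\alpha$ with $\alpha>0$. There are three flags in $\Flag(m,2m;3m)$, for some $m\le15n$, and an explicit number $c'$ such that
\[
\min F=c'-\frac{\max f}{20\alpha}.
\]
Their set of extrinsic means is affinely isomorphic to the set of maximizers of $f$. If the $A_k$ and $\alpha$ are rational, then, allowing a larger $m$, the flags and $c'$ can be taken rational and found in polynomial time.
\end{proposition}
\begin{proof}
Define
\[
M_k\coloneqq\frac13I+\frac1{120\alpha}\Bigl(A_k-\frac{A_1+A_2+A_3}3\Bigr),\qquad k=1,2,3.
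\]
Then $\sum M_k=I$ and $\|M_k-I/3\|\le1/60$. In particular $M_k^{-1}-I\succ I$, so we can factor
\begin{equation}\label{eq:gram}
\begin{bmatrix}M_1^{-1}-I&-I\\-I&M_2^{-1}-I\end{bmatrix}=[H_1,H_2]^\tp[H_1,H_2],\qquad H_1,H_2\in\R^{l\times n}.
\end{equation}
We take $l=2n$ over $\R$, and use Subsection~\ref{sub:factor} in the rational case. The unit vectors
\[
\xi_1=(1,0,0,0),\qquad\xi_2=\tfrac12(-1,1,1,1),\qquad\xi_3=-\tfrac12(1,1,1,1)
\]
sum to zero, and $\Xi\coloneqq\frac13\sum_s\xi_s\xi_s^\tp$ has norm $1/2$.

Let $\mathbb G_3\coloneqq\R^l\otimes\R^4$. For $s=1,2,3$, we define subspaces of $\R^n\oplus\mathbb G_3$ by
\[
\W_k^s\coloneqq\{(x,H_kx\otimes\xi_s):x\in\R^n\},\quad k=1,2,\qquad\W_3^s\coloneqq(\W_1^s+\W_2^s)^\perp.
\]
By \eqref{eq:gram}, they are mutually orthogonal. For $k=1,2$, the projection onto $\W_k^s$ is
\[
[I;H_k\otimes\xi_s]\,M_k\,[I;H_k\otimes\xi_s]^\tp.
\]
Since $\sum\xi_s=0$, the averages are $\bar A_k=M_k\oplus A_k'$ with
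\[
A_k'=H_kM_kH_k^\tp\otimes\Xi,\quad k=1,2,\qquad A_3'=I-A_1'-A_2'.
\]
We have $\|H_kM_kH_k^\tp\|=\|I-M_k\|\le3/4$, so $A_1',A_2'\preceq\frac38I$. Also $H_1M_1H_1^\tp+H_2M_2H_2^\tp\preceq I$, because it is a compression of a projection. Hence $A_3'\succeq\frac12I$, and
\[
A_k'-A_3'\preceq-\tfrac18I\quad\text{on }\mathbb G_3,\qquad k=1,2.
\]

Next we adjust the dimensions. For $k=1,2$, append $\mathbb G_k\coloneqq\R^{n-m_k}\otimes\R^3$. The $s$th flag puts $\R^{n-m_k}\otimes e_s$ in its third block and the rest of $\mathbb G_k$ in its $k$th block. On $\mathbb G_k$, the averaged projections are $\frac23I$ for block $k$, $\frac13I$ for block $3$, and zero for the remaining block. The $k$th block of each sample now has dimension
\[
n+2(n-m_k)=m_k+\dim\mathbb G_k,\qquad k=1,2.
\]
By subtraction, the third block has dimension $m_3+\dim\mathbb G_3$. When $l=2n$, the total dimension is at most $15n$. Finally, we make the three blocks equally large by enlarging each $\mathbb G_k$ with coordinates that all samples assign to block $k$.

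Subtracting $\frac13I_n\oplus0$ from every $\bar A_k$ changes the objective by a constant. Lemma~\ref{lem:pad} then applies with norm bound $1/60$, with $\mu=1/8>7/60$, and with $S$ equal to $\bar A_k$ on $\mathbb G_k$. The result follows from \eqref{eq:mean} with $N=3$.
\end{proof}

\subsection{universality and hardness of the mean}
A constant approximation gap requires $C_r$ to stay bounded, and so requires a bounded number of quadrics. We prove the following in Appendix~\ref{app:six}.

\begin{proposition}[six quadrics]\label{prop:six}
There is $\varepsilon_0>0$ such that, given rational $B_1,\dots,B_6\in\Sym_{3h}$ of norm at most one, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[\upshape(a)]
\item $\Z_h(B)\ne\varnothing$;
\item $v(Y)>\varepsilon_0h$ for all $Y\in\R^{3h\times h}$ with $\|Y\|\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
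Under a Veronese embedding of large enough degree, a real projective algebraic set becomes an intersection of quadrics, that is, a set $\Z_1(B)$. Part (i) thus follows from Theorem~\ref{thm:univ} and Proposition~\ref{prop:three}. Part (ii) follows from Theorem~\ref{thm:complexity}(ii) with $d=2$ and the rational version of Proposition~\ref{prop:three}.

For (iii), apply Section~\ref{sec:univ} to the system in Proposition~\ref{prop:six}, with $r=6$, $p=3h$, first block of dimension $h$, and square factors $U_j$. The coefficients \eqref{eq:coeff} have order $39h$, and their norms are at most an absolute constant $\alpha$. We get $\max f=c$ in case (a), and $\max f\le c-\varepsilon_0h/C_6$ in case (b).

Proposition~\ref{prop:three} produces three flags in dimension $n'=O(h)$. The value $\min F$ equals a known number in case (a). In case (b) it exceeds that number by at least $\varepsilon_1n'$, where $\varepsilon_1>0$ is absolute. The only irrational steps are square roots of matrices with bounded norm and bounded inverse. We compute bases of the blocks to inverse polynomial accuracy and apply Gram--Schmidt without normalization. This gives rational flags for which $F$ changes uniformly by at most $\varepsilon_1n'/4$.

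Since $0\le F\le6n'$, the remaining additive gap gives a constant multiplicative gap. The same is true of $\sum_k\tr(\bar A_kP_k)=n'-F/6$, whose coefficients are positive semidefinite.
\end{proof}

\section{Projective measurements with three outcomes}\label{sec:pvm}
Let $\mathcal P_n$ be the set of triples of orthogonal projections on $\mathbb C^n$, of arbitrary ranks, with sum $I$. Suppose that $A_1,A_2,A_3\succeq0$ have total trace one. Then $\sum\tr(A_kP_k)$ is the probability of correctly identifying one of three quantum states by a projective measurement. Optimizing this probability over general measurements is a semidefinite program.

The set $\conv\mathcal P_n$ consists of the projectively simulable measurements with three outcomes. Oszmaniec, Guerini, Wittek and Ac\'in \cite{OGWA} characterize simulability by semidefinite programs for $n=2,3$. See \cite{KO} for approximate simulation in all dimensions.

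\begin{theorem}\label{thm:pvm}
Given such $A_k$ with entries in $\mathbb Q(\ii)$ and a rational threshold, deciding whether some element of $\mathcal P_n$ reaches the threshold is $\exists\R$-complete. For all sufficiently large $n$, the set $\conv\mathcal P_n$ is not a spectrahedral shadow.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:compress} and \ref{lem:logdet}, Subsection~\ref{sub:factor} and Section~\ref{sec:univ} hold for Hermitian matrices, with conjugate transposes and the same proofs. Start with a system \eqref{eq:homog}, and add the Hermitian matrices $\ii(e_ae_b^\tp-e_be_a^\tp)$ for all $a<b$. These force a common zero to be real up to a phase, so $\Z_1(B)$ is unchanged.

It remains to force $P_1$ to have rank one. Let $Y$ be a contraction with $m\ge2$ columns. Choose orthonormal $u_1,\dots,u_{m-1}\in\mathbb C^m$ such that each $Yu_j$ has vanishing $x_0$-coordinate. The last form in \eqref{eq:homog} takes the value $-\|Yu_j\|^2$ at $Yu_j$. Hence
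\[
v(Y)\ge\sum_{j=1}^{m-1}\bigl(1-\|Yu_j\|^2+\|Yu_j\|^4\bigr)\ge\tfrac34(m-1).
\]
Put $f'\coloneqq f+\tr P_1/(2C_r)$ and $c'\coloneqq c+1/(2C_r)$. When $P_1$ has rank $m$, Proposition~\ref{prop:basic} gives
\[
f'\le c+\frac{m-2v(Y)}{2C_r},
\]
which is less than $c'$ unless $m=1$. Thus $f'\le c'$ on $\mathcal P_n$. By Proposition~\ref{prop:max}, the map $(P_k)_k\mapsto U^*P_1U$ sends $\{f'=c'\}$ onto $\Z_1(B)$.

Adding a common multiple of $I$ to the coefficients and rescaling makes them positive semidefinite with total trace one. This proves $\exists\R$-hardness, and membership is clear.

As in the proof of Theorem~\ref{thm:hull}, every nonempty compact convex semialgebraic set is a linear image of an exposed face of some $\conv\mathcal P_n$. Hence some $\conv\mathcal P_n$ is not a spectrahedral shadow. The same then holds for all larger $n$, since $\conv\mathcal P_n$ is isomorphic to the section of $\conv\mathcal P_{n+1}$ defined by $P_3e_{n+1}=e_{n+1}$.
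\end{proof}

\appendix
\section{Graph coloring with six quadrics}\label{app:six}
We prove Proposition~\ref{prop:six} using two published results.
\begin{itemize}
\item For some $\psi>0$, it is NP-hard to distinguish $3$-colorable $5$-regular graphs from those in which every $3$-coloring leaves at least a fraction $\psi$ of the edges monochromatic \cite{FHKS}.
\item The Cayley graphs of $\SL_2(\mathbb F_q)$, for $q$ prime, with generators $\bigl[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr]$ and $\bigl[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr]$ have a uniform spectral gap \cite[Section~4.4]{Lubotzky}. Consequently, if both generators move a function on a transitive $\SL_2(\mathbb F_q)$-set by at most $\tau$ in $\ell^2$, then the function is within $O(\tau)$ of its mean.
\end{itemize}
The use of an expander to control commutants is the idea behind Harrow's quantum expanders \cite{Harrow}. The final rounding is by three arcs of a circle, as in \cite{GW}.

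Let a $5$-regular graph on $N$ vertices be given. Choose $b$ with $N\le2^b<2N$, and label the vertices by distinct elements of $\mathbb F_2^b$. Choose a prime $q$ with $2^b\le q\le2^{b+1}$. Put $\Omega\coloneqq\mathbb F_q\cup\{\infty\}$ and $h\coloneqq(q+1)N$. Fix a map $\chi:\Omega\to\mathbb F_2^b$ that takes each value at least $(q+1)/2^{b+1}$ times.

On $\R^h=\R^\Omega\otimes\R^N$ we define five symmetric involutions. Let $J_0\coloneqq I$. Let $J_1,J_2,J_3$ act on the first factor by the permutations $\omega\mapsto-\omega$, $\omega\mapsto1/\omega$ and $\omega\mapsto1-\omega$. Let $J_4$ be diagonal, with entry $(-1)^{\langle\chi(\omega),u\rangle}$ at $(\omega,u)$. Finally, let $A$ be the tensor product of $I_{q+1}$ with the adjacency matrix. The six forms are
\[
B_{j+1}\coloneqq\diag(-J_j,J_j,J_j),\quad j=0,\dots,4,\qquad B_6\coloneqq\tfrac15\diag(A/2,A,A).
\]

\begin{proof}[Proof of Proposition~\ref{prop:six}]
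Suppose first that the graph is $3$-colorable. Represent the colors by three unit vectors in $\R^2$ at mutual angles $2\pi/3$. Let $x(u)=(x_1(u),x_2(u))$ be the vector of vertex $u$, and put $X_a\coloneqq I\otimes\diag(x_a)$ for $a=1,2$. These matrices commute with every $J_j$. They satisfy $\sum_aX_a^2=I$ and $\sum_aX_aAX_a=-A/2$. Thus $Y=[I;X_1;X_2]/\sqrt2$ has $v(Y)=0$, and case (a) holds.

Now write $\varepsilon_0=\eta^4$ with $0<\eta<1$. We may assume $N\ge\eta^{-2}$, since smaller graphs can be handled by exhaustive search. Suppose that $Y=[Y_0;Y_1;Y_2]$ is a contraction with $v(Y)\le\eta^4h$. We will find a coloring with $O(\eta N)$ monochromatic edges, where all implied constants are absolute. For small enough $\eta$, this shows that the negative graph instances fall under case (b).

Since $0\preceq I-Y^\tp Y\preceq I$, we have $\|I-Y^\tp Y\|_\F\le\eta^2\sqrt h$. Together with the bound on $Y^\tp B_1Y$, this puts both $2Y_0^\tp Y_0$ and $2(Y_1^\tp Y_1+Y_2^\tp Y_2)$ within $2\eta^2\sqrt h$ of $I$ in Frobenius norm. By polar decomposition, $\sqrt2Y_0$ and $\sqrt2[Y_1;Y_2]$ are within the same distance of matrices with orthonormal columns. After multiplying $Y$ on the right by an orthogonal matrix, we may take these to be $I$ and some $[X_1;X_2]$. It follows that
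\begin{equation}\label{eq:approx}
\Bigl\|\sum_aX_a^\tp J_jX_a-J_j\Bigr\|_\F=O(\eta^2\sqrt h),\qquad\Bigl\|\sum_aX_a^\tp AX_a+\frac A2\Bigr\|_\F=O(\eta^2\sqrt h).
\end{equation}
As $J_j^2=I$, the first estimate gives
\begin{equation}\label{eq:comm}
\sum_a\|J_jX_a-X_aJ_j\|_\F^2=2\tr\Bigl(\bigl(J_j-\sum_aX_a^\tp J_jX_a\bigr)J_j\Bigr)=O(\eta^2h).
\end{equation}

Write $\approx$ for equality up to $O(\eta\sqrt h)$ in Frobenius norm. We regard $X_a$ as a function on $\Omega\times\Omega$ whose values are $N\times N$ blocks. The maps $\omega\mapsto\omega+1$ and $\omega\mapsto-1/\omega$ are each a product of two of our three permutations. By \eqref{eq:comm}, they move this function by $O(\eta\sqrt h)$. The group $\SL_2(\mathbb F_q)$ has two orbits on $\Omega\times\Omega$, the diagonal and its complement. The spectral gap therefore gives
\[
X_a\approx I\otimes\bar X_a+(\mathbf1\mathbf1^\tp-I)\otimes\widetilde X_a,
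\]
where $\bar X_a$ and $\widetilde X_a$ are the means of the diagonal and off-diagonal blocks.

The matrix $\bar X_a$ is a contraction. So is $\bar X_a+q\widetilde X_a$, which is the compression of $X_a$ to $\mathbf1\otimes\R^N$. Hence $\|\widetilde X_a\|\le2/q$, and the last term above has squared Frobenius norm at most $8N\le8\eta^2h$. Thus $X_a\approx I\otimes\bar X_a$.

For two distinct vertices, the signs in $J_4$ differ for at least $(q+1)/4$ values of $\omega$. Therefore
\[
\|J_4(I\otimes\bar X_a)-(I\otimes\bar X_a)J_4\|_\F^2\ge(q+1)\sum_{u\ne u'}\bar X_a(u,u')^2.
\]
By \eqref{eq:comm} with $j=4$, we conclude that $X_a\approx I\otimes\diag(x_a)$, where $x_a$ is the diagonal of $\bar X_a$. All matrices involved have bounded spectral norm. We may thus substitute this approximation into $\sum_aX_a^\tp X_a=I$ and into \eqref{eq:approx}. With $x(u)\coloneqq(x_1(u),x_2(u))$, we obtain
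\[
\sum_u\bigl(\|x(u)\|^2-1\bigr)^2=O(\eta^2N),\qquad\sum_{u\sim u'}\bigl(\langle x(u),x(u')\rangle+\tfrac12\bigr)^2=O(\eta^2N).
\]

Normalize each $x(u)$, choosing any unit vector if it is zero. By the first estimate and the bounded degree, the second estimate survives. Cut the circle into three equal arcs at a uniformly random rotation, and color $u$ by the arc containing $x(u)$. An edge whose vectors make an angle $\beta\in[0,\pi]$ is monochromatic with probability
\[
\max\bigl(0,1-3\beta/(2\pi)\bigr)=O\bigl(|\cos\beta+\tfrac12|\bigr).
\]
By the Cauchy--Schwarz inequality, the expected number of monochromatic edges is $O(\eta N)$.
\end{proof}

\end{document}
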